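\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Families of Consensus Seminorms and their Minimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A common contracting seminorm certifies that a class of stochastic matrices leads to consensus, but no class which properly contains the scrambling matrices has one. This paper asks how many fixed seminorms are needed if each compact subset of the class may use its own positive linear combination of them. It is shown that finitely many suffice for every convergent class, and the exact number is determined for every convergent class which is closed under changing weights and adding arcs. For these classes the number does not drop if seminorms are replaced by functions which need only be locally bounded and, off the consensus subspace, locally bounded away from zero. The number is $n-1$ for the $n\times n$ stochastic matrices with positive diagonal and rooted graph, and for the Sarymsakov matrices. Finally, it is shown to be $\lceil D/2\rceil$ for the class of all positive weightings of a connected undirected graph with self-loops and diameter $D$, and to have maximum $(3^n-3\cdot 2^n+7)/2$ over all convergent classes when $n\ge3$.
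\end{abstract}

\section{INTRODUCTION}

The analysis of a linear consensus process comes down to the behavior of a product $S_i\cdots S_1$ of stochastic matrices. Typically the factors are not known in advance, and all that is given is a class to which they belong. A class is called \emph{convergent} if every infinite product drawn from a compact subset of it tends to a rank one matrix. Standard examples are the scrambling matrices, the class $\mathcal R$ of stochastic matrices with positive diagonal and rooted graph, and the class $\mathcal K\supseteq\mathcal R$ of Sarymsakov matrices \cite{Hajnal,Cao,OM}. A convenient way to certify convergence, and to bound its rate, is to exhibit a seminorm which decreases at every step \cite{Liu,DePasquale,OLMA}.

Each compact subset of a convergent class has such a seminorm, by the construction of Rota and Strang \cite{RotaStrang}, but this seminorm is built from products of matrices in the subset and changes with the subset. Ofir, Liu, Morse, and Anderson \cite[Theorem 3]{OLMA} showed that some change is unavoidable: no class which properly contains the scrambling matrices is contractive in one submultiplicative consensus seminorm. They asked which ``seminorm-like'' functions could serve instead. Ofir and Morse \cite[Theorems 1 and 3]{OM} extended the obstruction to every convergent class which is dense in the stochastic matrices and has a non-scrambling member, and thus to $\mathcal R$ when $n\ge3$. Related negative results concern Lyapunov functions of a prescribed form, such as quadratic functions for consensus \cite{OT} and polynomial or polyhedral functions of bounded complexity for general switched systems \cite{Mason,Ahmadi}.

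The theorems of \cite{OLMA,OM} say that one seminorm is not enough. The goal here is to determine how many are. We fix $k$ seminorms for the whole class $\cC$, allow only the coefficients of their linear combination to depend on the compact subset, and denote by $d(\cC)$ the least $k$ for which this succeeds. The main result, Theorem~\ref{thm:main}, states that $d(\cC)$ equals a combinatorial quantity, the depth of $\cC$, whenever $\cC$ is convergent and closed under changing weights and adding arcs. The three examples above and all maximal convergent classes are of this kind. For such classes, the earlier theorems amount to the statement that $d(\cC)=1$ only if the depth is one. Our lower bound requires neither convexity, homogeneity, nor continuity of the functions used.

We start by defining $d(\cC)$ and the depth. We then construct finite families of seminorms for every convergent class, including $n-1$ seminorms for $\mathcal K$ which can be evaluated by sorting. Turning to lower bounds, we show that \cite[Theorem 3]{OLMA} holds for every nonnegative submultiplicative function which vanishes only at rank one matrices, and we prove the main result. Last, we evaluate $d(\cC)$ for classes with positive diagonals that are closed in the above sense, for a fixed connected undirected graph, and for the worst convergent class.

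\section{Families of consensus seminorms}\label{sec:def}

Throughout, $n\ge2$, $\mathbf n\dfb\{1,\dots,n\}$, $\cI\dfb\spn\one$, and a \emph{class} is a nonempty set of $n\times n$ stochastic matrices. We write
\[
\omega(x)\dfb x_{\max}-x_{\min},
\]
and $[[S]]$ for the $0$--$1$ matrix with the same zero entries as $S$. The \emph{upward closure} $\cC^\uparrow$ of a class $\cC$ consists of all stochastic $S$ such that $[[S]]\ge[[T]]$ entrywise for some $T\in\cC$. We call $\cC$ \emph{upward closed} if $\cC=\cC^\uparrow$. This is what was meant above by closure under changing weights and adding arcs.

In \cite{OLMA}, a consensus seminorm is a seminorm on the matrices with equal row sums which vanishes exactly on those with identical rows. It is convenient to work with vectors instead. A \emph{vector consensus seminorm} is a seminorm on $\R^n$ which vanishes exactly on $\cI$. Such a $V$ induces the submultiplicative consensus seminorm $|M|=\max_{V(x)=1}V(Mx)$. Conversely, given a submultiplicative consensus seminorm $|\cdot|$ and a nonzero row vector $c$ with $c\one=0$, the function $V(x)=|xc|$ is a vector consensus seminorm with $V(Sx)\le|S|V(x)$.

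Say that a function $V:\R^n\to[0,\infty)$ \emph{contracts} a set $\mathcal A$ of stochastic matrices if for some $\lambda\in[0,1)$,
\begin{equation}\label{eq:contract}
V(Sx)\le\lambda V(x),\qquad S\in\mathcal A,\ x\in\R^n.
\end{equation}
If $V$ is a vector consensus seminorm and $\mathcal A$ is compact, products from $\mathcal A$ then converge as fast as $\lambda^i$ \cite[Theorem 2]{OLMA}.

We define $d(\cC)$ as the least $k$ for which there are $k$ vector consensus seminorms such that every compact subset of $\cC$ is contracted by some linear combination of them with positive coefficients. By the preceding remarks and the continuity of seminorms, $d(\cC)=1$ if and only if all of $\cC$ is contractive in one submultiplicative consensus seminorm.

The lower bounds will hold under much weaker requirements. Call $V:\R^n\to[0,\infty)$ \emph{admissible} if it is bounded on bounded sets and bounded away from zero on every compact set disjoint from $\cI$. Let $d_*(\cC)$ be the least dimension of a linear space of real functions on $\R^n$ such that every \emph{finite} subset of $\cC$ is contracted by some admissible member of the space. Either number is set to $\infty$ if no finite value works. Neither decreases when $\cC$ is enlarged, and
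\begin{equation}\label{eq:dstar}
1\le d_*(\cC)\le d(\cC).
\end{equation}

For $\alpha\in(0,1)$, let $\cC^\alpha$ be the set of stochastic $S$ such that $S\ge\alpha[[T]]$ for some $T\in\cC$. This is a finite union of polytopes, and $\cC^\alpha\subseteq\cC^\uparrow$. Every compact $\mathcal A\subseteq\cC$ lies in some $\cC^\alpha$. Indeed, finitely many of the open sets
\[
\{S: s_{ik}>t_{ik}/2\text{ whenever }t_{ik}>0\},\qquad T\in\mathcal A,
\]
cover $\mathcal A$. To bound $d(\cC)$ from above it therefore suffices to contract each $\cC^\alpha$.

\section{Faces and depth}\label{sec:faces}

A stochastic matrix never increases $\omega$, and the steps at which $\omega$ stays constant have a finite description. The description used here is known. It appears in terms of pairs of sets in \cite{Paz,BO}, and in terms of faces of a polyhedral unit ball in \cite{LW,CHJ}.

Let $\cB\dfb\{x:x_{\max}=1,\ x_{\min}=0\}$. Every $x\notin\cI$ can be brought into $\cB$ by adding a multiple of $\one$ and scaling. A \emph{face} is an unordered pair $F=\{A,B\}$ of disjoint nonempty subsets of $\mathbf n$, and it is a \emph{corner} if $A\cup B=\mathbf n$. The numbers of faces and of corners are
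\[
N=\tfrac12(3^n-2^{n+1}+1),\qquad \nu=2^{n-1}-1.
\]
Let $[F]$ be the compact set of $x\in\cB$ which equal $1$ on one of $A,B$ and $0$ on the other. Write $G\preceq F$ if $G=\{A',B'\}$ with $A'\supseteq A$ and $B'\supseteq B$, in which case $[G]\subseteq[F]$. If in addition $G$ is a corner, it is a \emph{corner of} $F$. Each $x\in\cB$ determines the face
\[
F(x)\dfb\big\{\{i:x_i=1\},\{i:x_i=0\}\big\},
\]
and $x\in[F]$ if and only if $F(x)\preceq F$.

For a stochastic matrix $S$, let
\[
\Gamma_S(A)\dfb\{k:s_{ik}>0\text{ for some }i\in A\}.
\]
Given a class $\cC$ and faces $F$ and $H=\{A,B\}$, write $F\to H$ if for some $S\in\cC$ the sets $\Gamma_S(A)$ and $\Gamma_S(B)$ are disjoint and $F\preceq\{\Gamma_S(A),\Gamma_S(B)\}$. For $x\in\cB$, the vector $Sx$ equals $1$ on $A$ exactly when $x$ equals $1$ on $\Gamma_S(A)$, and likewise for the value $0$. This and the definition give three properties.
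\begin{itemize}
\item[(P1)] If $S\in\cC$ and $x,Sx\in\cB$, then $F(x)\to F(Sx)$. If $F\to H$, then $S[F]\subseteq[H]$ for some $S\in\cC$.
\item[(P2)] If $G\preceq F$ and $F\to H$, then $G\to H$.
\item[(P3)] $\cC$ and $\cC^\uparrow$ define the same relation $\to$.
\end{itemize}

Recall that $S$ is scrambling if the supports of any two of its rows intersect. The \emph{scrambling horizon} $h(\cC)$, in the terminology of \cite{Hsu}, is the least $h\ge1$ such that all products of $h$ matrices from $\cC$ are scrambling. The next lemma is classical (see \cite{Paz,BO}), and its short proof is included for completeness.

\begin{lemma}\label{lem:acyclic}
The following are equivalent: $\cC$ is convergent; the relation $\to$ has no cycles or loops; $h(\cC)$ is finite.
\end{lemma}

\begin{proof}
By (P1), a cycle through $F$ gives a product $P$ of matrices from $\cC$ with $P[F]\subseteq[F]$. The powers of $P$ do not tend to a rank one matrix, so $\cC$ is not convergent. Next, if a product $S_N\cdots S_1$ is not scrambling, it maps some $x\in\cB$ into $\cB$. The intermediate vectors then also lie in $\cB$, so (P1) gives a walk with $N$ arrows, which contains a cycle. Finally, let $h(\cC)$ be finite. Products of $h(\cC)$ matrices from a compact subset reduce $\omega$ by a uniform factor less than one \cite{Seneta}. Since the intervals $[x_{\min},x_{\max}]$ are nested along any trajectory, the trajectory converges to a point of $\cI$.
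\end{proof}

By Lemma~\ref{lem:acyclic} and (P3), the upward closure of a convergent class is convergent. In particular, every maximal convergent class is upward closed.

We now introduce a second relation, which allows a state to slide to a corner of its face before the next matrix acts. Write
\[
H\rightsquigarrow H'\quad\text{if}\quad G\to H'\text{ for some corner $G$ of $H$}.
\]
Unlike $\to$, this relation can have cycles when $\cC$ is convergent. Given a set $\cY$ of faces, call $H\in\cY$ \emph{recurrent in} $\cY$ if there are $r\ge1$ and $H_1,\dots,H_r\in\cY$ with
\begin{equation}\label{eq:recurrent}
H\to H_1\rightsquigarrow H_2\rightsquigarrow\cdots\rightsquigarrow H_r=H.
\end{equation}
Note that the first arrow is $\to$. Define
\begin{align*}
\cY_1&\dfb\{H:F\to H\text{ for some face }F\},\\
\cY_{j+1}&\dfb\{H\in\cY_j:H\text{ is recurrent in }\cY_j\}.
\end{align*}
If $\cC$ is convergent, each nonempty $\cY_j$ has a member with no $\to$ successor in $\cY_j$, so these sets shrink until they are empty. The \emph{depth} of $\cC$ is
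\begin{equation}
\delta(\cC)\dfb\min\{j\ge1:\cY_j=\emptyset\}.
\end{equation}
It depends only on the zero patterns occurring in $\cC$, and it equals one exactly when all members of $\cC$ are scrambling.

\section{Contraction in families of seminorms}\label{sec:upper}

All seminorms in this section are built from the following functions. For nonempty $A,B\subseteq\mathbf n$, not necessarily disjoint, let
\begin{align*}
\Delta_{A,B}(x)&\dfb\sum_{i\in A}(x_{\max}-x_i)+\sum_{i\in B}(x_i-x_{\min}),\\
L_{A,B}(x)&\dfb\omega(x)-\tfrac1n\Delta_{A,B}(x).
\end{align*}
Collecting terms gives
\begin{multline}\label{eq:Lconvex}
nL_{A,B}(x)=(n-|A|)x_{\max}-(n-|B|)x_{\min}\\
+\sum_{i\in A}x_i-\sum_{i\in B}x_i .
\end{multline}
Hence $L_{A,B}$ is \emph{polyhedral}, that is, a maximum of finitely many linear functions. It vanishes on $\cI$, and $L_{A,B}(-x)=L_{B,A}(x)$. For a face $F=\{A,B\}$ put
\[
U_F\dfb\max\{L_{A,B},L_{B,A}\}.
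\]
Since $\Delta_{A,B}+\Delta_{B,A}=(|A|+|B|)\omega\le n\omega$, we have $\omega/2\le U_F\le\omega$. Thus $U_F$ is a vector consensus seminorm.

\subsection{An explicit family}

Let $h\ge1$, and let $\cP_0,\dots,\cP_h$ be nonempty sets of ordered pairs of nonempty subsets of $\mathbf n$, each closed under exchanging the two subsets. Suppose that
\begin{itemize}
\item[(i)] $\cP_0$ contains all pairs of singletons;
\item[(ii)] if $j<h$, $(A,B)\in\cP_j$ and $T\in\cC$, then $(\Gamma_T(A),\Gamma_T(B))\in\cP_{j+1}$;
\item[(iii)] $\cP_j$ contains a disjoint pair if and only if $j<h$.
\end{itemize}
For a convergent class such sets exist with $h=h(\cC)$. One may let $\cP_j$ consist of the supports of any two rows of any product of $j$ matrices from $\cC$, the empty product being the identity.

\begin{theorem}\label{thm:explicit}
Suppose (i)--(iii) hold, and let $V_j\dfb\max_{(A,B)\in\cP_j}L_{A,B}$. Then $V_0,\dots,V_{h-1}$ are vector consensus seminorms. For each $\alpha\in(0,1)$, the seminorm $V=\sum_{j=0}^{h-1}\alpha^jV_j$ satisfies
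\begin{equation}\label{eq:rate}
V(Sx)\le\Big(1-\frac{(1-\alpha)\alpha^h}{n}\Big)V(x)
\end{equation}
for all $S\in\cC^\alpha$ and $x\in\R^n$. In particular, $d(\cC)\le h(\cC)$ for every convergent class.
\end{theorem}

The gap in \eqref{eq:rate} has the same order in $\alpha$ as the gap in the classical bound $(1-\alpha^h)^{1/h}$, which is obtained from blocks of $h$ factors. What is gained is a decrease at every step, with seminorms $V_j$ that do not depend on $\alpha$.

\begin{proof}
Each $V_j$ is even and polyhedral, hence a seminorm, and $V_j\le\omega$. For $j<h$, (iii) gives $V_j\ge U_F\ge\omega/2$ for some face $F$. By (i), $V_0=\omega$. If $A$ and $B$ intersect then $\Delta_{A,B}\ge\omega$, so $V_h\le(1-1/n)\omega$.

Let $S\ge\alpha[[T]]$ with $T\in\cC$, and let $y=Sx$. Using $y_{\max}\le x_{\max}$ and $y_{\min}\ge x_{\min}$ in \eqref{eq:Lconvex},
\[
nL_{A,B}(y)\le n\omega(x)-\sum_{i\in A}(x_{\max}-y_i)-\sum_{i\in B}(y_i-x_{\min}).
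\]
Moreover,
\begin{align*}
\sum_{i\in A}(x_{\max}-y_i)&=\sum_{i\in A}\sum_{k}s_{ik}(x_{\max}-x_k)\\
&\ge\alpha\sum_{k\in\Gamma_T(A)}(x_{\max}-x_k),
\end{align*}
and the sum over $B$ is bounded in the same way. Therefore
\[
L_{A,B}(y)\le(1-\alpha)\omega(x)+\alpha L_{\Gamma_T(A),\Gamma_T(B)}(x).
\]
By (ii), $V_j(Sx)\le(1-\alpha)V_0(x)+\alpha V_{j+1}(x)$ for $j<h$. Multiplying by $\alpha^j$ and summing,
\begin{align*}
V(Sx)&\le(1-\alpha^h)V_0(x)+\sum_{j=1}^h\alpha^jV_j(x)\\
&=V(x)-\alpha^h\big(V_0(x)-V_h(x)\big)\\
&\le V(x)-\alpha^h\omega(x)/n.
\end{align*}
Since $\omega\ge(1-\alpha)V$, this proves \eqref{eq:rate}.
\end{proof}

\subsection{Special Case: Sarymsakov matrices}

A stochastic matrix $T$ belongs to $\mathcal K$ if, for all disjoint nonempty $A$ and $B$, the sets $\Gamma_T(A)$ and $\Gamma_T(B)$ either intersect or together have more than $|A|+|B|$ elements. Conditions (i)--(iii) therefore hold with $h=n-1$ if $\cP_j$ consists of all pairs which intersect or satisfy $|A|+|B|\ge j+2$.

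Let $\sigma_k(x)$ be the sum of the $k$ smallest of the $n$ numbers
\[
g_i=\min\{x_{\max}-x_i,\ x_i-x_{\min}\}.
\]
For $x\notin\cI$, the least value of $\Delta_{A,B}(x)$ over intersecting pairs is $\omega(x)$. Over disjoint pairs in $\cP_j$ it is $\sigma_{j+2}(x)$. To attain this value, take $j+2$ indices with the smallest $g_i$, including one at each extreme of $x$, and assign each to $A$ or $B$ according to the nearer extreme. This gives the following.

\begin{corollary}\label{cor:sary}
For $\cC=\mathcal K$, and hence for $\cC=\mathcal R$, inequality \eqref{eq:rate} holds with $h=n-1$ and
\[
V_j(x)=\omega(x)-\tfrac1n\min\{\omega(x),\sigma_{j+2}(x)\},\quad 0\le j\le n-2.
\]
\end{corollary}

\subsection{A family indexed by the depth}

For some classes, fewer than $h(\cC)$ seminorms suffice. We next construct one seminorm for each nonempty $\cY_j$, in such a way that the resulting list decreases lexicographically. The idea of repeatedly removing all transitions which one function can handle is borrowed from the synthesis of lexicographic ranking functions for programs \cite{Alias,BenAmram}.

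\begin{lemma}\label{lem:level}
Let $\cY\subseteq\cY_1$ be nonempty. There is a polyhedral vector consensus seminorm $W$ such that $W(y)\le W(x)$ whenever $x,y\in\cB$ and $F(x)\to F(y)\in\cY$, with strict inequality unless $F(y)$ is recurrent in $\cY$.
\end{lemma}

\begin{proof}
Two facts about $U_F(y)$, for $y\in\cB$, will be used. First, $U_F(y)\le1$, with equality exactly when $y\in[F]$. Second, if $U_F(y)>1-1/n$, then $F$ and $F(y)$ have a common corner. To see the latter, label $F=\{A,B\}$ so that $\Delta_{A,B}(y)<1$. Then $y$ has no zero entry on $A$ and no unit entry on $B$. The sets $A\cup\{i:y_i=1\}$ and $B\cup\{i:y_i=0\}$ are therefore disjoint, and they extend to a corner.

For $H\in\cY$, let $\cY(H)$ consist of $H$ and all faces reachable from $H$ by a $\rightsquigarrow$ path in $\cY$. Define
\[
\theta(H)\dfb1-\frac1{2n|\cY(H)|}\in(1-1/n,\,1),
\]
and
\[
W\dfb\max\{\theta(H')U_F: H'\in\cY,\ F\to H'\}.
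\]
Since $\emptyset\ne\cY\subseteq\cY_1$, this is a polyhedral vector consensus seminorm.

Let $x,y$ be as in the statement and put $H=F(y)$. The term with $F=F(x)$ and $H'=H$ shows that $W(x)\ge\theta(H)$. Now consider any term for which
\begin{equation}\label{eq:term}
\theta(H')U_F(y)\ge\theta(H).
\end{equation}
Then $U_F(y)>1-1/n$, so $F$ and $H$ have a common corner, and $H\rightsquigarrow H'$ by (P2). Hence $\cY(H')\subseteq\cY(H)$ and $\theta(H')\le\theta(H)$. It follows that \eqref{eq:term} is an equality, that $U_F(y)=1$, and that $\cY(H')=\cY(H)$. From $U_F(y)=1$ we get $H\preceq F$, so $H\to H'$. Together with $H\in\cY(H')$, this shows that $H$ is recurrent in $\cY$. Thus $W(y)\le\theta(H)\le W(x)$, and the first inequality is strict unless $H$ is recurrent.
\end{proof}

\begin{theorem}\label{thm:upper}
For every convergent class, $d(\cC)\le\delta(\cC)$, and the $\delta(\cC)$ seminorms can be chosen polyhedral.
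\end{theorem}

\begin{proof}
Write $\delta=\delta(\cC)$. Let $W_0=\omega$, and for $1\le j<\delta$ let $W_j$ be given by Lemma~\ref{lem:level} with $\cY=\cY_j$. We claim that for $S\in\cC^\uparrow$ and $x\in\cB$, the list
\begin{equation}\label{eq:lex}
W_j(x)-W_j(Sx),\qquad j=0,\dots,\delta-1,
\end{equation}
has a nonzero entry, and that its first nonzero entry is positive. If $Sx\notin\cB$, then $\omega(Sx)<1$ and the claim holds. Otherwise $F(x)\to F(Sx)$ by (P1) and (P3), so $F(Sx)\in\cY_l\setminus\cY_{l+1}$ for some $1\le l<\delta$. By Lemma~\ref{lem:level}, the entries with $j<l$ are nonnegative and the entry with $j=l$ is positive. This proves the claim.

Fix $\alpha\in(0,1)$, and let $\mathcal E\subseteq\cC^\uparrow$ be the finite set of extreme points of the polytopes making up $\cC^\alpha$. The functions $W_j(x)$ and $W_j(Sx)$, $S\in\mathcal E$, are polyhedral and finite in number. Hence $\cB$ is a finite union of polytopes on each of which all of these functions are linear. Let $Z$ be the finite set of extreme points of these polytopes.

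By the claim, for a sufficiently small $\eta>0$ the seminorm $V=\sum_j\eta^jW_j$ satisfies $V(Sz)<V(z)$ for all $S\in\mathcal E$ and $z\in Z$. So $V(Sz)\le\lambda V(z)$ for all these pairs and some $\lambda<1$. This inequality extends to all $x\in\cB$ by linearity on each polytope, and to all $x\in\R^n$ by homogeneity and invariance under adding multiples of $\one$. It extends to all $S\in\cC^\alpha$ because $V(Sx)$ is convex in $S$.
\end{proof}

\section{Limitations of families of seminorms}\label{sec:lower}

One might hope to avoid families altogether by using a single submultiplicative function which is not a seminorm. The next result rules this out. It shows that \cite[Theorem 3]{OLMA} remains true without homogeneity, the triangle inequality, or any form of continuity.

\begin{proposition}\label{prop:single}
Let $\phi$ be a function from the stochastic matrices to $[0,\infty)$ such that $\phi(S_2S_1)\le\phi(S_2)\phi(S_1)$, and such that $\phi(S)>0$ unless $S$ has rank one. If $\phi(S)<1$ for some non-scrambling $S$, then $\phi(P)>1$ for some stochastic $P$ with all entries positive.
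\end{proposition}

\begin{proof}
Suppose instead that $\phi(P)\le1$ for all such $P$. Choose $x\in\cB$ with $Sx\in\cB$. For $0<t\le1$ let $x^t=tx+\frac{1-t}2\one$, and let $M_t$ be the stochastic matrix whose first two columns are $x^t$ and $\one-x^t$. If $s<t$, each entry of $x^s$ lies strictly between the smallest and largest entries of $Sx^t$. Hence $x^s=PSx^t$ for some positive stochastic $P$. Then $M_s=PSM_t$, so $\phi(M_s)\le\phi(S)\phi(M_t)$. Dividing $[1/2,1]$ into $k$ intervals gives $\phi(M_{1/2})\le\phi(S)^k\phi(M_1)$ for every $k$. Thus $\phi(M_{1/2})=0$, although $M_{1/2}$ has rank two.
\end{proof}

To go beyond a single function, we use nested sets of states, each of which will cost one dimension. Let
\[
X_0\supseteq X_1\supseteq\cdots\supseteq X_m
\]
be nonempty compact subsets of $\cB$, and put $X_{-1}=\R^n$. For $x\in X_j$ let
\[
\cC_j(x)\dfb\{S\in\cC:Sx\in X_{j-1}\}.
\]
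Say there is a \emph{$j$-step} from $x\in X_j$ to $y\in X_j$ if $y$ lies in the closure of $\{Sx:S\in\cC_j(x)\}$.

\begin{lemma}\label{lem:lower}
Suppose that
\begin{itemize}
\item[(a)] $\cC_j(x)$ is nonempty for all $0\le j\le m$ and $x\in X_j$;
\item[(b)] for $0\le j<m$, the set $X_m$ can be reached from every $x\in X_j$ by finitely many (possibly zero) $j$-steps.
\end{itemize}
Then $d_*(\cC)\ge m+1$.
\end{lemma}

\begin{proof}
Consider a finite-dimensional space of functions as in the definition of $d_*(\cC)$. Its members which are bounded on bounded sets form a subspace containing all the admissible ones. Arrange a basis of this subspace into a map $\Phi:\R^n\to\R^k$. It is enough to show that $k\ge m+1$.

Since $\Phi$ need not be continuous, we work on the closure $\Omega$ of the set $\{(x,\Phi(x)):x\in[0,1]^n\}$. This set is compact, and its points will be written $p=(x_p,\xi_p)$. For $S\in\cC$, call $q$ an \emph{$S$-successor} of $p$ if there is a sequence $x^i\in[0,1]^n$ with
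\[
(x^i,\Phi(x^i))\to p,\qquad(Sx^i,\Phi(Sx^i))\to q.
\]
By compactness every $p\in\Omega$ has an $S$-successor $q\in\Omega$, and $x_q=Sx_p$. Suppose $V=c'\Phi$ is admissible and satisfies $V(Sx)\le\lambda V(x)$ with $\lambda<1$. If $x_p\in\cB$, admissibility gives $c'\xi_p>0$, and so
\begin{equation}\label{eq:drop}
c'(\xi_p-\xi_q)\ge(1-\lambda)c'\xi_p>0.
\end{equation}

Call $(p,q)$ a \emph{$j$-pair} if $x_p\in X_j$ and $q$ is an $S$-successor of $p$ for some $S\in\cC_j(x_p)$. Every $(j+1)$-pair is a $j$-pair. Call a nonempty compact set $\Lambda\subseteq\{p\in\Omega:x_p\in X_j\}$ \emph{$j$-invariant} if it has the following property: whenever $p\in\Lambda$, the $(p,q^i)$ are $j$-pairs, $q^i\to q$, and $x_q\in X_j$, the point $q$ belongs to $\Lambda$.

We will construct a $j$-invariant set $\Lambda_j$ for each $0\le j\le m$, starting from $\Lambda_0=\{p\in\Omega:x_p\in X_0\}$. Given $\Lambda_j$, let
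\[
E_j\dfb\{\xi_p-\xi_q:p\in\Lambda_j,\ (p,q)\text{ is a $j$-pair}\}.
\]
This set is nonempty by (a). Any finitely many of its elements involve only finitely many matrices, so by \eqref{eq:drop} some linear function is positive on all of them. Hence $0$ is not in the convex hull of $E_j$. Separating $0$ from this convex hull within $\spn E_j$ gives a nonzero $c_j\in\spn E_j$ such that
\begin{equation}\label{eq:sep}
c_j'e\ge0,\qquad e\in E_j.
\end{equation}

Suppose $j<m$. Let $\Lambda_j^{\min}$ be the set of points at which $c_j'\xi_p$ attains its minimum over $\Lambda_j$. By \eqref{eq:sep}, this set is again $j$-invariant. Define
\[
\Lambda_{j+1}\dfb\{p\in\Lambda_j^{\min}:x_p\in X_{j+1}\}.
\]
To see that it is nonempty, let $p\in\Lambda_j^{\min}$ and suppose there is a $j$-step from $x_p$ to $y$. Choose $S_i\in\cC_j(x_p)$ with $S_ix_p\to y$, and an $S_i$-successor $q^i$ of $p$ for each $i$. A limit point $q$ of the $q^i$ satisfies $x_q=y$ and lies in $\Lambda_j^{\min}$. Repeating this along the steps given by (b) produces a point of $\Lambda_{j+1}$.

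Because $(j+1)$-pairs are $j$-pairs, $\Lambda_{j+1}$ is $(j+1)$-invariant and $E_{j+1}\subseteq E_j$. Now let $(p,q)$ be a $(j+1)$-pair with $p\in\Lambda_{j+1}$. Then $x_q\in X_j$, so $q\in\Lambda_j^{\min}$ by $j$-invariance, and therefore $c_j'(\xi_p-\xi_q)=0$. Thus $c_j$ is orthogonal to $E_{j+1}$. We conclude that
\[
\R^k\supseteq\spn E_0\supsetneq\cdots\supsetneq\spn E_m\ne\{0\},
\]
and so $k\ge m+1$.
\end{proof}

If $\cC$ is dense in the stochastic matrices, then (b) holds automatically for $j=0$. The reason is that for any $x,y\in\cB$ there is a stochastic $R$ with $Rx=y$. In particular, suppose a dense class has a non-scrambling member $S$. Taking $X_0=\cB$ and $X_1=\{x\}$, where $x,Sx\in\cB$, gives $d_*(\cC)\ge2$, which recovers \cite[Theorem 3]{OM}.

An upward closed class contains all positive stochastic matrices, so it is dense. The next lemma supplies the steps needed for $j\ge1$.

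\begin{lemma}\label{lem:slide}
Let $\cC$ be upward closed, let $F\to H$ and $x\in[F]$, and let $G$ be a corner of $H$. Then the closure of $\{Sx:S\in\cC,\ Sx\in[H]\}$ contains a point of $[G]$.
\end{lemma}

\begin{proof}
Choose $T\in\cC$ with $Tx\in[H]$. Label $H=\{A,B\}$ so that $Tx$ equals $1$ on $A$, and label $G=\{A',B'\}$ so that $A\subseteq A'$ and $B\subseteq B'$. Let $y\in[G]$ be the indicator vector of $A'$, and let $R$ be stochastic with $Rx=y$. For $0<t<1$, the matrix $S_t=(1-t)R+tT$ is in $\cC$, and $S_tx=(1-t)y+tTx$ is in $[H]$. Finally, $S_tx\to y$ as $t\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
If $\cC$ is convergent and upward closed, then
\[
d_*(\cC)=d(\cC)=\delta(\cC).
\]
\end{theorem}

In other words, $\delta(\cC)$ polyhedral seminorms handle all compact subsets of $\cC$. No linear space of functions of smaller dimension contains an admissible contracting function even for each finite subset.

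\begin{proof}
Let $m=\delta(\cC)-1$. By \eqref{eq:dstar} and Theorem~\ref{thm:upper}, it suffices to show that $d_*(\cC)\ge m+1$ when $m\ge1$. Fix $H_*\in\cY_m$. For $1\le j\le m$, let $\mathcal Z_j$ consist of $H_*$ and all faces from which $H_*$ is reachable by a $\rightsquigarrow$ path lying in $\cY_j$. Put $X_0=\cB$ and
\[
X_j=\bigcup\{[F]:F\to H\text{ for some }H\in\mathcal Z_j\}.
\]
These sets are compact and nested, and they are nonempty because $H_*\in\cY_1$. We first check that
\begin{equation}\label{eq:inside}
[H]\subseteq X_{j-1},\qquad H\in\mathcal Z_j,\ 1\le j\le m.
\end{equation}
This is clear for $j=1$. For $j\ge2$ the face $H$ is recurrent in $\cY_{j-1}$. The face $H_1$ in \eqref{eq:recurrent} reaches $H$, and hence $H_*$, within $\cY_{j-1}$. So $H\to H_1\in\mathcal Z_{j-1}$, which proves \eqref{eq:inside}.

Condition (a) of Lemma~\ref{lem:lower} is trivial for $j=0$, and follows from (P1) and \eqref{eq:inside} for $j\ge1$. Condition (b) holds for $j=0$ by density. Let $1\le j<m$ and $x\in X_j$. Then $x\in[F]$, where
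\[
F\to H_0\rightsquigarrow H_1\rightsquigarrow\cdots\rightsquigarrow H_r=H_*
\]
and all $H_i$ belong to $\mathcal Z_j$. If $r=0$, then $x\in X_m$. Otherwise, choose a corner $G$ of $H_0$ with $G\to H_1$, and note that $[G]\subseteq X_j$. By Lemma~\ref{lem:slide} and \eqref{eq:inside}, there is a $j$-step from $x$ to a point of $[G]$. Induction on $r$ proves (b), and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{Exact values for particular classes}\label{sec:apps}

\subsection{Positive diagonals}

For upward closed classes with positive diagonals, the family in Theorem~\ref{thm:explicit} is already as small as possible. The number of seminorms needed for contraction in one step then equals the number of steps needed for contraction in $\omega$.

\begin{theorem}\label{thm:diag}
Let $\cC$ be convergent and upward closed, and suppose every non-scrambling member of $\cC$ has a positive diagonal. Then $d_*(\cC)=d(\cC)=h(\cC)$.
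\end{theorem}

\begin{proof}
Let $m=h(\cC)-1$. By \eqref{eq:dstar} and Theorem~\ref{thm:explicit}, it suffices to show that $d_*(\cC)\ge m+1$ when $m\ge1$. Choose $T_1,\dots,T_m\in\cC$ such that rows $u$ and $v$ of $T_1\cdots T_m$ have disjoint supports. A product with a scrambling factor is scrambling, so every $T_j$ has a positive diagonal.

Let $A_j$ and $B_j$ be the supports of rows $u$ and $v$ of $T_1\cdots T_j$, for $0\le j\le m$. These sets increase with $j$, so the $F_j=\{A_j,B_j\}$ are faces with $F_m\preceq\cdots\preceq F_0$. The matrix $T_j$ shows that $F_j\to F_{j-1}$. Hence the sets $X_j=[F_j]$ satisfy (a). A corner of $F_m$ is a corner of every $F_{j-1}$, so for $1\le j<m$ Lemma~\ref{lem:slide} gives a $j$-step from any point of $X_j$ into $X_m$. For $j=0$ density gives the same. Thus Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{corollary}\label{cor:rooted}
For both $\mathcal R$ and $\mathcal K$, $d_*=d=n-1$.
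\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:sary}. Since $\mathcal R\subseteq\mathcal K$ and Theorem~\ref{thm:diag} applies to $\mathcal R$, it remains to recall the standard example showing that $h(\mathcal R)\ge n-1$ (see, e.g., \cite{Hsu}). Define $T\in\mathcal R$ by $(Tx)_1=x_1$ and $(Tx)_i=(x_{i-1}+x_i)/2$ for $i\ge2$. The first and last rows of $T^{n-2}$ have supports $\{1\}$ and $\{2,\dots,n\}$.
\end{proof}

\subsection{A fixed undirected graph}

Several seminorms may be needed even if the graph never changes. Let $\mathbb G$ be a connected undirected graph on $\mathbf n$. Let $\cC_{\mathbb G}$ be the class of all stochastic matrices, not necessarily symmetric, such that $s_{ik}>0$ exactly when $i=k$ or $i$ and $k$ are adjacent. This subclass of $\mathcal R$ is in general neither dense nor upward closed.

\begin{theorem}\label{thm:graph}
If $\mathbb G$ has diameter $D$, then
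\[
d_*(\cC_{\mathbb G})=d(\cC_{\mathbb G})=\lceil D/2\rceil.
\]
Moreover, if $\cC_{\mathbb G}$ is written as a union of finitely many classes, then $d_*=d=\lceil D/2\rceil$ for at least one of them.
\end{theorem}

\begin{proof}
Let $\rho$ denote distance in $\mathbb G$. The support of row $i$ of a product of $j$ matrices from $\cC_{\mathbb G}$ is the ball of radius $j$ about $i$. So $h(\cC_{\mathbb G})=\lceil D/2\rceil$, and Theorem~\ref{thm:explicit} gives the upper bound.

Let $m=\lceil D/2\rceil-1$, and choose $u,v$ with $\rho(u,v)=D\ge2m+1$. For $0\le j\le m$, let $X_j$ consist of the $x\in[0,1]^n$ which equal $1$ on the ball of radius $j$ about $u$ and $0$ on the ball of radius $j$ about $v$. Every $S\in\cC_{\mathbb G}$ maps $X_j$ into $X_{j-1}$, so (a) holds.

Let $A=\{i:\rho(i,u)\le\rho(i,v)\}$. This set contains the ball of radius $m$ about $u$ and is disjoint from the ball of radius $m$ about $v$. Put $f(u)=u$ and $f(v)=v$. For any other $i$, let $f(i)$ be a neighbor of $i$ which is closer to $u$ if $i\in A$, and closer to $v$ if $i\notin A$. Since distances change by at most one along an edge, $f$ maps $A$ and its complement into themselves.

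Define $R$ by $(Rx)_i=x_{f(i)}$. Then $RX_j\subseteq X_j$. For every $x\in X_0$, the vector $R^nx$ is the indicator of $A$, which lies in $X_m$. Also, $R$ is the limit of $(1-t)R+tS\in\cC_{\mathbb G}$ as $t\downarrow0$, for any $S\in\cC_{\mathbb G}$. So there is a $j$-step from each $x\in X_j$ to $Rx$. This proves (b), and Lemma~\ref{lem:lower} gives the lower bound.

The same argument applies to any subclass of $\cC_{\mathbb G}$ whose closure contains $R$. In a finite union, at least one of the classes has this property.
\end{proof}

\subsection{The worst convergent class}

Without positive diagonals the number of seminorms can be exponential in $n$. Theorems~\ref{thm:upper} and~\ref{thm:main} allow its maximum to be found exactly.

\begin{theorem}\label{thm:worst}
For $n\ge3$, the maximum of $d(\cC)$ over all convergent classes is
\[
N-\nu+2=\tfrac12(3^n-3\cdot2^n+7).
\]
The same is true of $d_*(\cC)$, and both maxima are attained by a class which contains all scrambling matrices.
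\end{theorem}

\begin{proof}
Let $\cC$ be convergent, and order the faces so that $\to$ always points forward. If $G$ is a corner, then $G\rightsquigarrow H$ means the same as $G\to H$. Suppose $\cY_{j+1}\ne\emptyset$. Then $\cY_j$ contains a face which is not a corner, since otherwise \eqref{eq:recurrent} would be a cycle of $\to$. Let $H$ be the last such face in $\cY_j$. A path $H\to H_1\rightsquigarrow H_2\rightsquigarrow\cdots$ in $\cY_j$ visits only corners which come after $H$, so $H\notin\cY_{j+1}$. Thus for each $1\le j\le\delta(\cC)-2$, at least one of the $N-\nu$ faces which are not corners is removed. By Theorem~\ref{thm:upper}, $d_*(\cC)\le d(\cC)\le\delta(\cC)\le N-\nu+2$.

For the converse, list the faces as $F_1,\dots,F_N$ in order of nonincreasing $|A|+|B|$, with $F_1$ a corner of $F_{\nu+1}$. The corners are $F_1,\dots,F_\nu$, and $F_i\preceq F_l$ implies $i\le l$. We use matrices of the type appearing in the proof of \cite[Theorem 5]{CHJ}. For $i<l$, write $F_i=\{A,B\}$ and $F_l=\{A',B'\}$. Let $T_{il}$ be a stochastic matrix whose rows in $A'$ have support $A$, whose rows in $B'$ have support $B$, and whose other rows are positive. Let $\cC$ be the upward closure of the set consisting of all the $T_{il}$ and all scrambling matrices.

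Scrambling matrices contribute no arrows. Two nonempty sets have disjoint images under $\Gamma_{T_{il}}$ exactly when one lies in $A'$ and the other in $B'$. Hence $T_{il}$ contributes exactly the arrows $F\to H$ with $F\preceq F_i$ and $F_l\preceq H$. It follows that $F_i\to F_l$ if and only if $i<l$. By Lemma~\ref{lem:acyclic} the class is convergent, and $\cY_1=\{F_2,\dots,F_N\}$.

Suppose $\cY_j=\{F_2,\dots,F_l\}$ with $l>\nu$. The face $F_l$ is not recurrent in $\cY_j$. On the other hand, for $2\le i<l$,
\[
F_i\to F_l\rightsquigarrow F_{\nu+1}\rightsquigarrow F_i,
\]
because every corner precedes $F_{\nu+1}$ and $F_1$ is a corner of $F_{\nu+1}$. So $\cY_{j+1}=\{F_2,\dots,F_{l-1}\}$. By induction $\cY_{N-\nu+1}=\{F_2,\dots,F_\nu\}$, which is nonempty since $\nu\ge3$. Therefore $\delta(\cC)\ge N-\nu+2$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{CONCLUSIONS}

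Although a convergent class of stochastic matrices need not have a common contracting seminorm, it always has a finite family of seminorms whose positive combinations contract all of its compact subsets. For upward closed classes we determined the smallest size of such a family, and showed that admissible functions which are not seminorms offer no saving. For matrices with positive diagonal and rooted graph the answer is $n-1$, and an optimal family is available in closed form.

For classes which are not upward closed, the depth is in general only an upper bound. For example, the doubly stochastic matrices with positive diagonal and weakly connected graph need just one seminorm \cite{Liu}, although they need not be scrambling. Theorem~\ref{thm:graph} settles the case of a fixed connected undirected graph. The value of $d$ for the weightings of a general directed graph remains open.

\end{document}
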